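# Learning Curves of Maximum Likelihood in Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper settles whether more data always improves the expected log loss of maximum likelihood in a well-specified exponential family. It does not. With two parameters and bounded sufficient statistics, every nonnegative sequence is a learning curve up to an arbitrarily small uniform error, so the risk can be finite and strictly increasing forever. With one parameter the curve can increase for arbitrarily long, but it is eventually decreasing if it is ever finite. Further, we show that every log-concave family with $d$ parameters is monotone after $O(d)$ observations, and that the Tweedie families with power $p>2$ and the hyperbolic secant families are monotone from the first observation.

## I. Introduction

A correct model fitted by maximum likelihood is expected to predict better as it receives more data. This paper examines that expectation for exponential families, where the likelihood has at most one maximizer and the estimator is consistent and asymptotically efficient. The object of study is the *learning curve*
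$$R_n=E\,\mathrm{KL}(P\,\|\,P_{\hat\theta_n}),$$
which is the expected excess log loss of the maximum likelihood estimator (MLE) after $n$ observations from a member $P$ of the family. Our main result is that correct specification puts essentially no restriction on this curve. For any numbers $r_n\ge0$ and any $\varepsilon>0$, there is a two-parameter family with
$$|R_n-r_n|\le\varepsilon\qquad\text{for all }n\ge1 .$$
Two is the smallest number of parameters for which this holds. With one parameter, the loss of fitting mean $y$ when the true mean is $\mu$ equals
$$\int_\mu^y\frac{t-\mu}{v(t)}\,dt,$$
where $v$ is the variance function. This integral grows as $y$ moves away from $\mu$, which turns out to be enough to force eventual monotonicity.

Monotonicity of learning curves was posed as an open problem by Viering, Mey and Loog [1], who also gave non-monotone examples for empirical risk minimizers [2]. The survey [3] asks whether the MLE is monotone when the model is well specified. The closest work to ours is by Sellke and Yin [4]. They proved monotonicity for Gaussians with unknown covariance and for gamma distributions with unknown scale. For general exponential families they observed monotonicity of the *reverse* divergence, which is convex in the sample mean. The forward divergence is the one that measures prediction. It is not convex, and to our knowledge its general case has remained open.

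In other directions, learners can be modified to make them monotone [5], [6], and the risk of linear regression can be given a prescribed pattern of rises and falls as a function of the number of features [7]. The size of the risk, as opposed to its increments, is studied in [8], [9].

The paper establishes the following results.

- For every $d\ge2$, learning curves of compactly supported $d$-parameter families are uniformly dense among nonnegative sequences (Theorem 1). In one such family the curve tends to infinity at every value of the true parameter.
- For $d=1$, either $R_n=\infty$ for all $n$, or $R_n-R_{n+1}\sim1/(2n^2)$ (Theorem 2). The initial increase can be arbitrarily long, already for a difference of two gamma variables.
- A uniform bound on skewness gives a uniform threshold for monotonicity (Theorem 3). The threshold is $O(d)$ for all log-concave families and all Gaussian graphical models.
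- The families with variance functions $\mu^p$ ($p>2$), $e^\mu$ and $1+\mu^2$ are monotone at every sample size (Theorem 4). With [4], this decides all steep families with a power or quadratic variance function.

Sections II and III give notation and background, and Section IV proves three elementary bounds. Section V constructs arbitrary learning curves. Section VI treats one-parameter families and Section VII treats bounded skewness. The classical variance functions are handled in the Appendix.

## II. Notation

We write $x\cdot y$ and $|x|$ for the Euclidean inner product and norm, $\|A\|$ for the operator norm, and $|\nu|$ for the total mass of a measure. The unit mass at $x$ is $\delta_x$. The observations $X_1,X_2,\dots$ are independent with law $P$, and $\bar X_n$ is the mean of the first $n$. A gamma variable with shape $r$ and unit scale is denoted by $G_r$. A curve has an *ascent* at $n$ if $R_{n+1}>R_n$.

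## III. Background

### A. Exponential Families

Let $P$ be a law on $\mathbb R^d$, not supported on a hyperplane, whose cumulant function $\psi(\theta)=\ln\int e^{\theta\cdot x}dP$ is finite near $0$. It generates the family
$$dP_\theta=e^{\theta\cdot x-\psi(\theta)}\,dP,\qquad\theta\in\Theta=\{\psi<\infty\}.$$
The family is *regular* if $\Theta$ is open, and *steep* if $|\nabla\psi|\to\infty$ at every boundary point of $\Theta$. Compactly supported families are regular, and regular families are steep. All families below are steep.

Let $\phi(x)=\sup_\theta\{\theta\cdot x-\psi(\theta)\}$, and let $\Omega$ be the interior of the convex hull of the support. We use the following facts from [10, Ch. 9]. The map $\nabla\psi$ is a diffeomorphism from the interior of $\Theta$ onto $\Omega$, with inverse $\theta(x)=\nabla\phi(x)$. The MLE exists exactly when $\bar X_n\in\Omega$, and it then equals $\theta(\bar X_n)$.

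### B. Learning Curves

Any member with an interior parameter generates the same family, so we take the true law to be $P$. Invertible affine maps of the data do not change $R_n$, so outside the Appendix we take $P$ to have mean $0$. Then $\psi$ and $\phi$ are nonnegative and vanish at $0$, and $\psi(\theta)\to\infty$ as $|\theta|\to\infty$. The learning curve is $R_n=E\,g(\bar X_n)$, where
$$g(x)=\mathrm{KL}(P\,\|\,P_{\theta(x)})=\psi(\theta(x))=x\cdot\theta(x)-\phi(x).\tag{1}$$
For $x\notin\Omega$ we put $g(x)=\infty$, which is the limiting loss along any likelihood-maximizing sequence.

### C. Variance Functions

For $d=1$, the variance of the member with mean $t$ is $v(t)=1/\phi''(t)$. The divergence has the integral form [11], [12]
$$g(x)=\int_0^x\frac{t}{v(t)}\,dt.\tag{2}$$
The same form holds along rays in any dimension. With $f(t)=\phi(tx)$, integration by parts gives
$$g(x)=\int_0^1tf''(t)\,dt,\qquad\phi(x)=\int_0^1(1-t)f''(t)\,dt.\tag{3}$$

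## IV. Basic Elements

### A. Samples Near the Mean

The mean $\bar X_{n+1}$ is the average of its leave-one-out means. Hence Jensen's inequality gives the classical fact [13], [4] that
$$Ef(\bar X_{n+1})\le Ef(\bar X_n)\qquad\text{for convex }f.\tag{4}$$
The loss $g$ is convex near $0$, so (4) applies to it up to a tail term.

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Let $P$ have covariance $I$. Suppose that the ball $|x|\le2\varrho$ lies in $\Omega$ and that $\|\nabla^2g-I\|\le\eta$ on it. Put*
$$T_n=E\big[\,g(\bar X_n)+\tfrac12|\bar X_n|^2\,;\ |\bar X_n|>\varrho\,\big].$$
*If $T_n$ and $T_{n+1}$ are finite, then so are $R_n$ and $R_{n+1}$, and*
$$\Big|R_n-R_{n+1}-\frac d{2n(n+1)}\Big|\le\frac{C_0\eta\,d}{2n(n+1)}+T_n+T_{n+1}.$$

*Proof.* Let $e(x)=g(x)-|x|^2/2$. Since $e$ and $\nabla e$ vanish at $0$, we have $|\nabla e|\le2\eta\varrho$ and $|e|\le2\eta\varrho^2$ on the ball. Take a smooth radial cutoff $0\le\chi\le1$ that equals $1$ for $|x|\le\varrho$ and $0$ for $|x|\ge2\varrho$. It can be chosen with $\varrho|\nabla\chi|$ and $\varrho^2\|\nabla^2\chi\|$ bounded by absolute constants.

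Then $\tilde g=|x|^2/2+\chi e$ satisfies $\|\nabla^2\tilde g-I\|\le C_0\eta$ everywhere. Apply (4) to the convex functions $\tilde g-(1-C_0\eta)|x|^2/2$ and $(1+C_0\eta)|x|^2/2-\tilde g$. The claim follows from $E|\bar X_n|^2=d/n$ and $|R_n-E\tilde g(\bar X_n)|\le T_n$. ∎

### B. Samples Near the Boundary

In this subsection $P$ has compact support.

**Definition 1.** A pair $(a,b)$ with $0<a\le1$ and $b\ge0$ is a *certificate* for a point $x$ if
$$\theta\cdot x\le(1-a)\psi(\theta)+b\qquad\text{for all }\theta.$$

The origin has certificate $(1,0)$. If $x=\lambda z$ with $0\le\lambda\le1-a$ and $\phi(z)\le b$, then $x$ has certificate $(a,b)$.

**Lemma 2.** *If $x_1,\dots,x_n$ have certificates $(a_i,b_i)$, then their mean $\bar x$ lies in $\Omega$ and*
$$g(\bar x)\le\frac{\sum_ib_i}{\sum_ia_i}.$$

*Proof.* Averaging gives $\theta\cdot\bar x-\psi(\theta)\le\bar b-\bar a\,\psi(\theta)$. The right side tends to $-\infty$ as $|\theta|\to\infty$, so the left side has a maximizer. There the left side equals $\phi(\bar x)\ge0$, and hence $\psi(\theta(\bar x))\le\bar b/\bar a$. ∎

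An atom on the boundary of $\Omega$ makes the risk infinite. We therefore place a small continuous mass beyond the atoms that we use.

**Definition 2.** For a point $z\neq0$ and $0<\eta\le1/2$, the *guard* $\Gamma(z,\eta)$ is the law of $(1-\eta W)z$, where $\Pr(W\le\xi)=\xi^2$ for $0\le\xi\le1$.

**Lemma 3.** *Let $P=\nu/|\nu|$, where $|\nu|\le2$ and $\nu\ge w\,\Gamma(z,\eta)$ for some $0<w\le1$. For $0<\xi\le1$, the point $x_\xi=(1-\eta\xi)z$ satisfies $\phi(x_\xi)\le\ln\frac2{w\xi^2}$ and has certificate*
$$(a,b)=\Big(\frac{\eta\xi}2,\ \ln\frac8{w\xi^2}\Big).$$
*With these certificates,*
$$w\int\frac{1+b}a\,d\Gamma(z,\eta)=\frac{4w}\eta\Big(3+\ln\frac8w\Big).\tag{5}$$

*Proof.* If $\theta\cdot z\le0$, then $\theta\cdot x_\xi-\psi(\theta)\le0$. Otherwise, restricting to $W\le\xi$ gives $e^{\psi(\theta)}\ge\frac12w\xi^2e^{\theta\cdot x_\xi}$. This proves the bound on $\phi$. The certificate follows because $x_\xi=\lambda x_{\xi/2}$ with $\lambda\le1-\eta\xi/2$. Integration against $2\xi\,d\xi$ gives (5). ∎

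## V. Arbitrary Learning Curves

This section proves the main result. We define the measure first and then compute its risk on two kinds of samples.

**Theorem 1.** *Let $d\ge2$ and $\varepsilon>0$, and let $r_1,r_2,\dots$ be any nonnegative numbers. There is a compactly supported law $P$ on $\mathbb R^d$ such that, in the $d$-parameter family generated by $P$, the MLE exists almost surely at every sample size and*
$$|R_n-r_n|\le\varepsilon\qquad\text{for all }n\ge1.$$

The measure is built in stages, and stage $j$ is responsible for $R_j$. It puts two or three atoms on a horizontal line, and much lighter atoms at a small distance $s$ above and below it. For a sample on the line, the likelihood equations must balance the light atoms against each other. This takes a parameter of order $1/s$ only when the horizontal sample mean lies in a narrow window. The window is chosen so that fewer than $j$ observations cannot reach it.

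### A. The Construction

We work in the plane, with points $(u,y)$, and call $y$ the height. After a small increase of the targets we may assume that all $r_n>0$. We shall take $P=\nu/|\nu|$ with $\nu=\sum_{j\ge0}\nu_j$. For a small $p_0\le1/8$, stage $0$ is
$$\nu_0=\delta_0+p_0\sum_{z=(\pm1,\pm1/2)}\Gamma(z,1/2),$$
where the sum is over the four choices of signs. Put $s_0=1/10$.

Suppose that the stages before $j\ge1$ are fixed and have total mass $Z$. Put $h_1=1$, and $h_j=h_{j-1}+5s_{j-1}$ for $j\ge2$. We drop the index $j$ when there is no ambiguity.

For $j=1$, let $\pi$ be uniform on $\{-1,0,1\}$ and let $u_*=0$. For $j\ge2$, let $\pi$ be uniform on $\{-1,1\}$ and let $u_*=-1+2/j$. In both cases the mean of $j$ draws from $\pi$ equals $u_*$ with some probability $c>0$, while the mean of fewer draws never does. Let $U$ be the finite set of possible means of at most $j$ draws.

Let $m(\alpha)$ be the mean of $\pi$ tilted by $e^{\alpha u}$. This is an increasing bijection from $\mathbb R$ onto $(-1,1)$. Define $\alpha_*$ by $m(\alpha_*)=u_*$, and fix $\tau>0$ so small that
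$$J=\{\alpha:\cosh(\alpha-\alpha_*)\le e^{3\tau}\}\quad\text{satisfies}\quad m(J)\cap U=\{u_*\}.\tag{6}$$

The only free parameter of the stage is a small number $p=p_j>0$. Set
$$s=s_j=\frac{c\,\tau h}{r_j}\Big(\frac pZ\Big)^j,\qquad b=b_j=\ln\frac2{s^3}.\tag{7}$$
The measure $\nu_j$ is the sum of four parts.

1. The *main atoms* $p\,(\pi\otimes\delta_h)$. Their set is denoted by $S_j$.
2. The *light atoms*
$$s^2\Big(\tfrac12e^{-\alpha_*}\delta_{(1,h+s)}+\tfrac12e^{\alpha_*}\delta_{(-1,h+s)}+e^{2\tau}\delta_{(0,h-s)}\Big).$$
3. The two guards $s^3\,\Gamma\big((\pm3,h+4s),\,s/2\big)$.
4. A *balancing atom* of mass $16\lambda$ at $-z/16$, where $\lambda$ and $z$ are the total mass and the barycenter of parts 1–3.

We call the stage *admissible* if
$$s_j\le s_{j-1}/2\qquad\text{and}\qquad|\nu_j|\le2^{-j}s_{j-1}^3.\tag{8}$$
This holds for all small $p$, and we assume it for every stage.

Each stage has mean $0$, so $P$ has mean $0$. Moreover $1\le|\nu|\le2$, and hence $P\le\nu$ and $P(\{0\})\ge1/2$. The sequence $h_j+10s_j$ is nonincreasing and at most $3/2$, so the support lies in $[-3,3]\times[-\frac12,\frac32]$.

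We now assign certificates. Guard points receive those of Lemma 3.

By Lemma 3 with $\xi=1$ and convexity, $\phi\le b_0:=\ln(2/p_0)$ on $[-\frac12,\frac12]\times[-\frac14,\frac14]$. Every balancing atom is one half of a point of this rectangle, so it has certificate $(1/2,b_0)$.

Likewise $\phi\le b$ on the triangle spanned by the origin and the inner endpoints of the two guards of stage $j$. Since $h+4s\le3/2$, this gives
$$\phi\le b\quad\text{on}\quad\{(u,y):0\le y\le h+3s,\ |u|\le2y\}.\tag{9}$$
Every main or light atom of stage $j$ is $1-s$ times a point of this set, so it has certificate $(s_j,b_j)$.

Thus $P$-almost every point $x$ has a certificate $(a(x),b(x))$. By Lemma 2, the MLE exists almost surely.

### B. Pure Samples

A sample is *pure* if all its points lie in one set $S_j$. Write
$$Q_{j,n}=E\big[\,g(\bar X_n)\,;\ X_1,\dots,X_n\in S_j\,\big].$$

**Lemma 4.** *Fix the stages before $j$. As $p=p_j\to0$,*
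$$Q_{j,j}\to r_j\qquad\text{and}\qquad\sup_{n\ne j}Q_{j,n}\to0,$$
*uniformly over all admissible choices of the later stages.*

*Proof.* Implied constants may depend on $j$, $r_j$ and the earlier stages, but not on $p$ or the later stages. By (7), $s$ is a constant multiple of $p^j$ and $b=O(\ln(1/p))$.

*Step 1: reduction to the vertical parameter.* Let $x=(u,h)$ with $|u|\le1$, and write $\theta(x)=(\alpha,\beta)$. The points $x$ and $x\pm(1,0)$ lie in the set (9). Convexity of $\phi$ gives $\pm\alpha\le\phi(x\pm(1,0))-\phi(x)$. Together with (1), this yields
$$|\alpha|\le b,\qquad|g(x)-\beta h|\le2b.\tag{10}$$

*Step 2: the likelihood equations.* For arbitrary $(\alpha,\beta)$, put $\zeta=\beta s$ and
$$d\tilde\nu=e^{\alpha u'+\beta(y-h)}\,d\nu(u',y),$$
$$F_1=\frac1{|\tilde\nu|}\int u'\,d\tilde\nu,\qquad F_2=\frac1{s^3}\int(y-h)\,d\tilde\nu .$$
Then $\theta(u,h)$ is the unique solution of $F_1=u$, $F_2=0$.

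Apart from the main and light atoms of stage $j$, the measure $\nu$ has two parts.

- The *low part* consists of the earlier stages and all balancing atoms. It has mass at most $2$ and heights at most $h-s_{j-1}$.
- The *high part* consists of the guards of stage $j$ and parts 1–3 of the later stages. By (8), it has mass at most $3s^3$ and heights in $[h,h+10s]$.

Suppose that
$$|\alpha|\le b\qquad\text{and}\qquad\beta\ge5b/s_{j-1}.\tag{11}$$
Then the low part has $\tilde\nu$-mass at most $2e^{3b-5b}\le s^6$. The main atoms contribute nothing to $F_2$, so
$$F_2=\cosh(\alpha-\alpha_*)\,e^\zeta-e^{2\tau-\zeta}+H+O(s^3),\tag{12}$$
where $H\ge0$ is the contribution of the high part.

Suppose in addition that $(\alpha,\zeta)$ lies in a fixed bounded set. Then the high part has $\tilde\nu$-mass $O(s^3)$, the light atoms have $\tilde\nu$-mass $O(s^2)$, and the main atoms have $\tilde\nu$-mass of order $p$. Hence
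$$H=O(s),\qquad F_1=m(\alpha)+O(s^2/p)=m(\alpha)+o(1).\tag{13}$$

*Step 3: outside the window.* Let $u\in U\setminus\{u_*\}$ and $\theta(u,h)=(\alpha,\beta)$. Suppose that $\beta\ge5b/s_{j-1}$, so that (11) holds by (10). For small $p$, equation (12) with $F_2=0$ gives
$$\cosh(\alpha-\alpha_*)\,e^\zeta\le e^{2\tau}+O(s^3)\le e^{3\tau}.$$
Thus $\alpha\in J$ and $0\le\zeta\le3\tau$. By (13), $u$ is within $o(1)$ of the compact set $m(J)$, which contradicts (6) for small $p$. Therefore $\beta<5b/s_{j-1}$, and (10) gives $g(u,h)=O(b)$.

*Step 4: inside the window.* Fix $0<\kappa<\tau$ and consider the square $|\alpha-\alpha_*|\le\kappa$, $|\zeta-\tau|\le\kappa$. Since $sb\to0$, condition (11) holds on the square for small $p$. By (12) and (13), $(F_1-u_*,F_2)$ converges uniformly on the square to
$$\big(\,m(\alpha)-u_*,\ \ \cosh(\alpha-\alpha_*)\,e^\zeta-e^{2\tau-\zeta}\,\big).$$
The first component is negative on the side $\alpha=\alpha_*-\kappa$ and positive on the opposite side. The second is positive on the side $\zeta=\tau+\kappa$. It is negative on the side $\zeta=\tau-\kappa$, because $\cosh\kappa<e^{2\kappa}$.

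The same signs hold for $(F_1-u_*,F_2)$ when $p$ is small. By the Poincaré–Miranda theorem, this map has a zero in the square, and by uniqueness the zero corresponds to $\theta(u_*,h)$. As $\kappa$ is arbitrary, $\beta s\to\tau$. By (10), $s\,g(u_*,h)\to\tau h$.

*Step 5: expectations.* For $n\le j$, the samples from $S_j$ with horizontal mean other than $u_*$ contribute $O(pb)=o(1)$ by Step 3. The mean $u_*$ does not occur for $n<j$. For $n=j$, by Step 4 it contributes
$$c\Big(\frac p{|\nu|}\Big)^j\,\frac{\tau h+o(1)}s=r_j\Big(\frac Z{|\nu|}\Big)^j(1+o(1)).$$
This tends to $r_j$, since $|\nu|-Z=O(p)$. For $n>j$, Lemma 2 gives $Q_{j,n}\le p^{j+1}b/s=O(pb)$, uniformly in $n$. ∎

### C. Mixed Samples

Let $\mathcal O$ be the complement of $\{0\}\cup\bigcup_jS_j$, and put
$$I_1=\int_{\mathcal O}\frac{1+b(x)}{a(x)}\,d\nu,\qquad I_2=\int b(x)\,d\nu,\qquad I_3=\sum_{1\le i<j}\frac{p_ip_j(b_i+b_j)}{s_i}.$$

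**Lemma 5.** *For every $n\ge1$, the samples that are not pure contribute at most $4I_2+3(I_1+I_1I_2+I_3)$ to $R_n$.*

*Proof.* By Lemma 2, the loss is at most the sum over $i$ of the terms $b(X_i)/\sum_ka(X_k)$.

First consider samples that contain the origin. The term for $i$ vanishes if $X_i=0$. Otherwise it is at most $b(X_i)/N\le2b(X_i)/(N+1)$, where $N\ge1$ counts the origins among the other observations. Unconditionally, $N$ is independent of $X_i$ and binomial with $n-1$ trials and success probability $q\ge1/2$. Since $E[1/(N+1)]\le1/(nq)$, these samples contribute at most $4I_2$.

Now consider samples that avoid the origin and are not pure. For $n=1$ they contribute at most $I_1$. For $n\ge2$, every $i$ has a partner $k\ne i$ such that $X_i$ and $X_k$ do not lie in a common $S_j$. The other $n-2$ observations avoid the origin with probability at most $2^{2-n}$. So the contribution is at most
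$$n(n-1)\,2^{2-n}\iint\frac{b(x)}{a(x)+a(x')}\,dP(x)\,dP(x'),$$
where the integral is over nonzero pairs that do not lie in a common $S_j$.

The prefactor is at most $3$. Pairs with $x\in\mathcal O$ give at most $I_1$, and pairs with $x'\in\mathcal O$ give at most $I_1I_2$. The remaining pairs are main atoms of different stages, and they give at most $I_3$. ∎

### D. Completing the Construction

*Proof of Theorem 1.* By (5), stage $0$ contributes $O(p_0\ln(1/p_0))$ to $I_1$ and $I_2$. Now fix the stages before $j\ge1$. In $I_1$, the light atoms of stage $j$ contribute $O(sb)$, its guards $O(s^2b)$, and its balancing atom $O(p)$. Its contribution to $I_2$ is at most their sum plus $pb$. The terms of $I_3$ with larger index $j$ total $O(pb)$. All of these tend to $0$ with $p_j$.

We can therefore choose $p_0,p_1,\dots$ in turn so that every stage is admissible, the bound of Lemma 5 is at most $\varepsilon/2$, and
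$$\sup_n\big|Q_{j,n}-r_j\mathbf 1\{n=j\}\big|\le2^{-j-1}\varepsilon\qquad(j\ge1).$$
By the uniformity in Lemma 4, later choices preserve this inequality. Summing over $j$ and adding the mixed samples proves the theorem for $d=2$.

For $d>2$, take the product with $d-2$ copies of the first marginal of $\nu_0/|\nu_0|$. Risks add over product families. The marginal consists of an atom at the origin and two guards. The proof of Lemma 5, with no main atoms, bounds its risk by $O(p_0\ln(1/p_0))$ uniformly in $n$, and $p_0$ can be taken arbitrarily small. ∎

**Corollary 1.** *Every infinite set of positive integers is the set of ascents of a finite learning curve of a regular two-parameter family. There is also such a family in which, for every true parameter, the curve is finite, eventually strictly increasing, and unbounded.*

*Proof.* For the first claim, take $r_{n+1}\ge r_n+1$ on the given set and $r_{n+1}=r_n-1$ off it. Each run of descents is finite, so large enough jumps and a large enough $r_1$ keep the sequence nonnegative. Apply Theorem 1 with $\varepsilon=1/4$.

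For the second claim, take $r_n=e^{n^3}$ and fix a true parameter $\theta_0$. The support is compact, so $dP_{\theta_0}/dP$ is bounded above and away from zero. The means of $P_{\theta_0}$ and $P$ lie in $\Omega$, so $1+\mathrm{KL}(P_{\theta_0}\|P_\theta)$ and $1+\mathrm{KL}(P\|P_\theta)$ are both within constant factors of $1+|\theta|$. Hence the curve $R_n(\theta_0)$ under $P_{\theta_0}$ satisfies
$$K^{-n-1}\le\frac{1+R_n(\theta_0)}{1+R_n}\le K^{n+1}$$
for some $K=K(\theta_0)$. The claim follows because $r_{n+1}/r_n\ge e^{3n^2}$. ∎

**Remark 1.** In these families the MLE is still consistent and asymptotically normal. The large expected loss comes from rare samples. Theorem 1 concerns the expectation, as does the question in [1], [3], [4].

## VI. One-Parameter Families

This section shows that a one-parameter curve that is ever finite has finitely many ascents, although their number has no universal bound.

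### A. Eventual Monotonicity

**Theorem 2.** *In a steep one-parameter family, $R_{m+n}\le R_m+R_n$ for all $m,n$. If $R_m<\infty$ for some $m$, then $R_n<\infty$ for all large $n$ and*
$$2n^2(R_n-R_{n+1})\to1.$$

*Proof.* By (2), $g$ is nonincreasing on the negative half-line and nondecreasing on the positive one. Its value at a weighted mean of two points is therefore at most the sum of its values at those points. This gives the first claim.

Now let $R_m<\infty$, and rescale so that $v(0)=1$. Then $g''(0)=1$, so the hypothesis of Lemma 1 holds for any $\eta>0$ when $\varrho$ is small. It suffices to show that $T_n$ decays exponentially for each fixed $\varrho$. For the quadratic term this follows from the Cauchy–Schwarz and Chernoff inequalities. By symmetry, it remains to bound $E[g(\bar X_n);\bar X_n>\varrho]$.

Let $n\ge3m$ and arrange the observations on a circle. Let $Y_i$ be the mean of the $m$ consecutive observations starting at $i$, and let $Z_i$ be the mean of the others. The $Y_i$ average to $\bar X_n$, so $Y_i\ge\bar X_n$ for some $i$. On the event $\bar X_n>\varrho$, there are two cases for this $i$.

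- If $Z_i>\varrho/2$, we use $g(\bar X_n)\le g(Y_i)$.
- Otherwise $mY_i=n\bar X_n-(n-m)Z_i\ge\frac12(n+m)\bar X_n$, so $Y_i\ge2\bar X_n$. Convexity gives $g(x)\le x\phi'(x)\le\phi(2x)$, and hence $g(\bar X_n)\le\phi(Y_i)$.

Since $Y_i$ and $Z_i$ are independent,
$$E[g(\bar X_n);\bar X_n>\varrho]\le nR_m\Pr(Z_1>\varrho/2)+n\sqrt{E\phi(Y_1)^2\,\Pr(\bar X_n>\varrho)}.$$
Chernoff's inequality on each half-line gives $\Pr(\phi(Y_1)\ge k)\le2e^{-mk}$, so $E\phi(Y_1)^2<\infty$. Both probabilities in the display decay exponentially in $n$. ∎

### B. A Long Initial Increase

Theorem 2 gives $R_n\le nR_1$. A familiar family attains this bound in the limit.

**Lemma 6.** *Let $P$ be the law of the difference of two independent copies of $G_a$. It generates a regular family with finite risk, and for every fixed $n$,*
$$R_n/R_1\to n\qquad\text{as }a\to0.$$
*Moreover, there is a constant $c>0$ such that for all small $a$ the curve has an ascent at some $n\ge c/a$.*

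*Proof.* Here $\psi(\theta)=-a\ln(1-\theta^2)$. Solving $\psi'(\theta)=x$ gives
$$g(x)=a\,\gamma(x/a),\qquad\gamma(\xi)=\ln\frac{1+\sqrt{1+\xi^2}}2.$$
Thus $R_n=a\,\rho(na)$, where $\rho(t)=E\gamma(D_t/t)$ and $D_t$ is a difference of two independent copies of $G_t$. Since $\gamma$ is Lipschitz, $\rho$ is finite and continuous. It is also positive, and
$$\rho(t)=\int_0^\infty\gamma'(\xi)\Pr(|D_t|>t\xi)\,d\xi.$$
We have $0\le\gamma'(\xi)\le\min(1,1/\xi)$, and $\gamma'(\xi)=1/\xi+O(\xi^{-2})$ for $\xi\ge1$.

Let $t\to0$. The gamma density gives $\Pr(G_t>y)=t\ln(1/y)+O(t)$ uniformly for $t\le y\le2$. It also gives $\Pr(G_t>y)\le2t(1+\ln(1/y))$ for all $0<y\le1$. From
$$2\Pr(G_t>2y)\Pr(G_t\le y)\le\Pr(|D_t|>y)\le2\Pr(G_t>y)$$
we obtain $\Pr(|D_t|>y)=2t\ln(1/y)+O(t)$ for $t\le y\le1$.

The range $1\le\xi\le1/t$ therefore contributes $t\ln^2(1/t)+O(t\ln(1/t))$ to $\rho(t)$. The range $\xi<1$ contributes $O(t\ln(1/t))$, and the range $\xi>1/t$ contributes at most $E|D_t|\le2t$. Hence $\rho(t)\sim t\ln^2(1/t)$, which proves the first claim.

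For the second, choose $0<t_1<t_2$ with $\rho(t_1)<\rho(t_2)$. By continuity, $R_{\lceil t_1/a\rceil}<R_{\lceil t_2/a\rceil}$ for all small $a$. ∎

## VII. Skewness and Monotonicity

In one dimension the skewness of the member with mean $\mu$ is $v'(\mu)/\sqrt{v(\mu)}$. A bound on it says that $\sqrt v$ is Lipschitz. This section shows that such a bound locates the last ascent in any dimension.

### A. A Uniform Threshold

**Definition 3.** A regular family has *skewness bound* $M\ge1$ if, under every $P_\theta$, every nonzero linear functional of $X$ has skewness at most $2M$ in absolute value.

Equivalently, $\psi$ is self-concordant with constant $M$. This condition is used to bound the size of the risk in [8]. We need the following standard facts [14, Ch. 2], [15, Sec. 5.1]. The conjugate $\phi$ is self-concordant with the same constant and tends to infinity at the boundary of $\Omega$. If $P$ has covariance $I$, then each $F\in\{\psi,\phi\}$ satisfies
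$$|D^3F(x)[h_1,h_2,h_3]|\le2M\prod_{i=1}^3\big(h_i\cdot\nabla^2F(x)h_i\big)^{1/2},\tag{14}$$
$$(1-M|x|)^2I\preceq\nabla^2F(x)\preceq(1-M|x|)^{-2}I\qquad(M|x|<1),\tag{15}$$
$$M^2F(x)\ge M|x|-\ln(1+M|x|).\tag{16}$$

**Lemma 7.** *Let $P$ have covariance $I$ in a family with skewness bound $M$. For $x\in\Omega$ and $k=M^2\phi(x)$,*
$$M|x|\le2k+2,\qquad M^2g(x)\le8e^{2k},\qquad M|\theta(x)|\le18e^{2k}.$$

*Proof.* The first bound follows from (16). For the second, let $x\neq0$, $f(t)=\phi(tx)$ and $\lambda=M\sqrt{f''(1)}$. By (14), $(f'')^{-1/2}$ is $M$-Lipschitz, so
$$M^2f''(t)\ge\frac{\lambda^2}{(1+\lambda(1-t))^2}.$$
The second identity in (3) gives $k\ge\ln(1+\lambda)-1$, and hence $M^2f''(1)\le e^{2k+2}$. Applying this at the point $tx$ gives $M^2t^2f''(t)\le e^{2k+2}$ for $0<t\le1$.

Split the first integral in (3) at $1/2$, and use $t\le1-t$ on the first half. This gives $M^2g(x)\le k+e^{2k+2}\le8e^{2k}$. The third bound follows from (16) for $\psi$, because $\psi(\theta(x))=g(x)$. ∎

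**Theorem 3.** *There is an absolute constant $C$ with the following property. In every $d$-parameter family with skewness bound $M$, for every true parameter and every $n\ge CM^2(d+\ln M)$, the risk is finite and*
$$R_n-R_{n+1}\ge\frac d{4n(n+1)}.$$

*Proof.* Normalize the covariance to $I$. Differentiating (1) gives $\nabla^2g(x)=\nabla^2\phi(x)+D^3\phi(x)[x]$. By (14) and (15), $\|\nabla^2g(x)-I\|\le22M|x|$ for $M|x|\le1/2$. Thus Lemma 1 applies with $C_0\eta\le1/4$ and $\varrho=c/M$, for an absolute $c>0$. It remains to show that $8n(n+1)(T_n+T_{n+1})\le1$.

Put $K=M^2\phi(\bar X_n)$, which is infinite when $\bar X_n\notin\Omega$. By (16), $|\bar X_n|>\varrho$ implies $K\ge k_0:=c-\ln(1+c)>0$.

For $k\ge k_0$, let $L_k=\{z:M^2\phi(z)=k\}$. Take a maximal subset $\mathcal N\subset L_k$ whose points are more than $ke^{-2k}/(36M)$ apart. Lemma 7 and a volume comparison bound its size by
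$$\big(1+144(1+1/k)e^{2k}\big)^d\le e^{C_1dk},$$
with $C_1$ absolute. For $z'\in\mathcal N$, define the affine function
$$\ell_{z'}(x)=\theta(z')\cdot x-\psi(\theta(z')).$$
It satisfies $\ell_{z'}(z')=k/M^2$, $\ell_{z'}(0)\le0$ and $Ee^{n\ell_{z'}(\bar X_n)}=1$.

If $K\ge k$, the segment from $0$ to $\bar X_n$ meets $L_k$ at a point $z$. For the nearest $z'\in\mathcal N$, Lemma 7 gives $\ell_{z'}(z)\ge k/(2M^2)$. Since $\ell_{z'}(0)\le0$, also $\ell_{z'}(\bar X_n)\ge k/(2M^2)$.

Put $t=n/M^2$ and assume $t\ge\max(4C_1d,16)$. Markov's inequality and a union bound give
$$\Pr(K\ge k)\le e^{C_1dk-tk/2}\le e^{-tk/4}\qquad(k\ge k_0).$$
In particular $K<\infty$ almost surely. By Lemma 7,
$$T_n\le10M^{-2}E[e^{2K};K\ge k_0]\le20M^{-2}e^{-k_0t/8}.$$
Therefore $8n(n+1)(T_n+T_{n+1})\le640M^2t^2e^{-k_0t/8}$. This is at most $1$ when $t\ge C(d+\ln M)$ and $C$ is large enough. ∎

### B. Log-Concave and Gaussian Families

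**Example 1.** Let $P$ have a log-concave density. Every $P_\theta$ is then log-concave and has exponential moments near $0$, so the family is regular. Linear images are log-concave, and a real log-concave variable has skewness at most $2$ in absolute value [16]. Thus $M=1$, and the curve decreases strictly for $n\ge Cd$.

**Example 2.** Let the sufficient statistics be polynomials of degree at most two in a Gaussian vector, as in any Gaussian graphical model. The family is regular. Under each member, a linear functional of the statistics is a constant plus a sum of independent terms $\lambda Z^2+bZ$, with $Z$ standard normal. Such a term has variance $2\lambda^2+b^2$ and third cumulant $8\lambda^3+6\lambda b^2$, and
$$(8\lambda^3+6\lambda b^2)^2\le8(2\lambda^2+b^2)^3.$$
Independent sums preserve this bound on skewness. Thus $M=\sqrt2$, and the threshold is again linear in the number of parameters.

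**Remark 2.** The family of Lemma 6 has skewness bound $M=a^{-1/2}$ and an ascent at some $n\ge cM^2$. So the dependence on $M$ in Theorem 3 is optimal up to the logarithm. We do not know whether the factor $d$ is needed, or whether log-concave families are monotone from their first finite value.

## VIII. Conclusion

The central finding is that a well-specified MLE need not have a monotone learning curve, even in a regular exponential family. First, two parameters suffice to approximate any nonnegative sequence. Second, a one-parameter curve that is ever finite has only finitely many ascents. Third, a bound on skewness confines the ascents to an initial range that does not depend on the true parameter. Table I lists these results together with those of the Appendix.

**Table I. Learning curves of the well-specified MLE.**

| Family | Learning curve | Source |
|---|---|---|
| Compact support, $d\ge2$ | Any nonnegative sequence, within $\varepsilon$ | Theorem 1 |
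| Steep, $d=1$ | Always infinite, or eventually decreasing | Theorem 2 |
| Difference of gammas | Arbitrarily long initial increase | Lemma 6 |
| Skewness bound $M$ | Decreasing for $n\ge CM^2(d+\ln M)$ | Theorem 3 |
| $v=\mu^p$ ($p>2$), $e^\mu$, $1+\mu^2$ | Decreasing for all $n$ | Theorem 4 |
| Gaussian, gamma | Decreasing once finite | [4] |

## IX. Appendix: Classical Variance Functions

Consider an exponential dispersion model with variance $\sigma^2v(\mu)$, known $\sigma^2$, and true mean $\mu$. The mean of $n$ observations is a member $Y_t$ of the same model with dispersion $1/t$, where $t=n/\sigma^2$ [17]. By (2),
$$R_n=\sigma^{-2}E\,D(\mu,Y_t),\qquad D(\mu,y)=\int_\mu^y\frac{z-\mu}{v(z)}\,dz.$$

**Theorem 4.** *Let $v(\mu)$ be $\mu^p$ with $p>2$, or $e^\mu$, or $1+\mu^2$. For every mean $\mu$, the function $t\mapsto E\,D(\mu,Y_t)$ is finite and strictly decreasing on $(0,\infty)$. Hence $R_1>R_2>\cdots$ for every mean and every dispersion.*

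The three cases are proved in the subsections below. Among the other steep families with power or quadratic variance [17], [18], the Gaussian has $R_n=1/(2n)$ and the gamma is covered by [4]. The rest are the Poisson, binomial, negative binomial and $1<p<2$ Tweedie families. These have an atom on the boundary of $\Omega$, so $R_n=\infty$ for all $n$.

### A. Power Variance

The scaling identity $D(\mu,y)=\mu^{2-p}D(1,y/\mu)$ [12] reduces the problem to $\mu=1$, since $Y_t/\mu$ has mean $1$ and dispersion $\mu^{p-2}/t$. Then
$$D(1,y)=\frac{y^{-(p-1)}-1}{p-1}-\frac{y^{-(p-2)}-1}{p-2}.$$
The Laplace transform is $Ee^{-uY_t}=e^{-t\Phi(u/t)}$, where $\Phi(0)=0$ and $\Phi'(s)=(1+(p-1)s)^{-1/(p-1)}$. The inverse function of $\Phi$ is
$$s(y)=\frac{(1+(p-2)y)^\kappa-1}{p-1},\qquad\kappa=\frac{p-1}{p-2}>1.$$
Put $h(y)=s(y)/y$. For $r>0$, the substitution $u=ts(y)$ and integration by parts give
$$EY_t^{-r}=\frac1{\Gamma(r)}\int_0^\infty u^{r-1}e^{-t\Phi(u/t)}\,du=E\,h(G_{r+1}/t)^r.$$
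Since $h$ and $h'$ grow at most polynomially, this is finite and may be differentiated in $t$. With $q(y)=yh'(y)/h(y)$,
$$A_r:=-\frac tr\,\frac d{dt}EY_t^{-r}=E\big[(h^rq)(G_{r+1}/t)\big].$$

The function $s$ is strictly convex with $s(0)=0$ and $s'(0)=1$, so $h>1$ is increasing. With $z=1+(p-2)y$,
$$\frac1{1+q(y)}=\frac{s(y)}{ys'(y)}=\int_0^1\Big(\lambda+\frac{1-\lambda}z\Big)^{\kappa-1}d\lambda,$$
so $q$ is positive and increasing. Thus $h(y)^rq(y)$ increases strictly in both $r$ and $y$. Since $G_{r+1}$ increases stochastically with $r$, $A_r$ is strictly increasing in $r$. Hence
$$-t\,\frac d{dt}E\,D(1,Y_t)=A_{p-1}-A_{p-2}>0.\qquad∎$$

### B. Exponential Variance

The translation identity $D(\mu,y)=e^{-\mu}D(0,y-\mu)$ [12] reduces the problem to $\mu=0$, since $Y_t-\mu$ has mean $0$ and dispersion $e^\mu/t$. Then $D(0,y)=1-(1+y)e^{-y}$, and the cumulant function at unit dispersion is $(1-\theta)\ln(1-\theta)+\theta$. With $s=1/t$,
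$$E\,D(0,Y_t)=1-e^{B(s)}\big(1-\ln(1+s)\big),\qquad B(s)=\frac{(1+s)\ln(1+s)-s}s.$$
The derivative in $s$ is
$$e^{B(s)}\Big[\frac1{1+s}-\frac{s-\ln(1+s)}{s^2}\big(1-\ln(1+s)\big)\Big].$$
It is positive, because $0<s-\ln(1+s)<s^2/2$ and $1-\ln(1+s)\le1/(1+s)$. ∎

### C. Hyperbolic Secant

Let $v(\mu)=1+\mu^2$ and $c=(1-i\mu)/2$. All logarithms and powers are principal. Up to an additive constant depending only on $\mu$, the divergence $D(\mu,y)$ equals [12]
$$\tfrac12\ln(1+y^2)-\mu\arctan y=\operatorname{Re}\big[2c\ln(1-iy)\big].$$
The characteristic function of $Y_t$ is $(\cosh(u/t)-i\mu\sinh(u/t))^{-t}$. Frullani's integral for the logarithm and Fubini's theorem give $E\ln(1-iY_t)=A(c)$, where
$$A(c)=\int_0^\infty\Big(e^{-u}-\big[1+c(e^{2u/t}-1)\big]^{-t}\Big)\frac{du}u.$$

We claim that, for every $c$ with $\operatorname{Re}c>0$,
$$A(c)=-E\ln\frac{s(G_1/t)}{G_1/t},\qquad s(y)=\frac12\ln\Big(1+\frac{e^y-1}c\Big).$$
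For real $c>0$, the two terms in the integrand of $A$ are the survival functions of $G_1$ and of $t\,s(G_1/t)$. The integral is then the difference of their expected logarithms, as claimed. Both sides are analytic in $\operatorname{Re}c>0$, so the identity extends to that half-plane.

Up to a constant, it follows that $E\,D(\mu,Y_t)=E\,K(G_1/t)$, where $K(y)=-\operatorname{Re}[2c\ln(s(y)/y)]$ is bounded. It suffices to show that $K'>0$. Put $w=(e^y-1)/c$. Then
$$K'(y)=\frac1y-2e^y\operatorname{Re}F(w),\qquad F(w)=\frac1{(1+w)\ln(1+w)}.$$
Since $\operatorname{Re}c=1/2$, we have $\operatorname{Re}(1/w)=1/w_0$ with $w_0=2(e^y-1)$. So $w$ lies on the circle with diameter $[0,w_0]$.

Averaging $z^{-a}=\frac{\sin\pi a}\pi\int_0^\infty\frac{\xi^{-a}}{z+\xi}\,d\xi$ over $0<a<1$ gives a positive measure $\omega$ on $(0,\infty)$ such that
$$\frac{z-1}{z\ln z}=\int\frac{\omega(d\xi)}{z+\xi}\qquad(\operatorname{Re}z>0).$$
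The value at $z=1$ is $1$. Subtracting it and putting $z=1+w$ gives
$$F(w)=\frac1w-\int\frac{\omega(d\xi)}{(1+\xi)(w+1+\xi)}.$$
The map $w\mapsto1/(w+1+\xi)$ sends our circle to a circle whose leftmost point is the image of $w_0$. Therefore $\operatorname{Re}F(w)\le F(w_0)$, and
$$K'(y)\ge\frac1y-\frac{2e^y}{(2e^y-1)\ln(2e^y-1)}>0.$$
The last inequality is the strict convexity of $z\ln z$ at the midpoint $e^y$ of $1$ and $2e^y-1$. ∎
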